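\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\tst}{\mathrm{test}}

\title{Residual-Only Tuning in Kernel Specification Tests:\\ Concealed Alternatives and a Sharp Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li (2025) tunes a kernel specification test by cross-validating a regression of fitted residuals on a selection sample, and leaves the optimality of this selector open. We prove a lower bound for every procedure that, like this one, chooses a quadratic statistic from the covariates and the residuals of one fit, without access to the model's score. We work in homoscedastic Gaussian linear models with a fixed selection share. For every $\epsilon>0$ there is a design on which each such procedure has, in some one-parameter model and along a subsequence, local power at most $\epsilon$ above its level. In the same problem, a Gaussian kernel test tuned with the help of the score has power at least $1-\epsilon$ using a fraction $\epsilon$ of the data. The misspecification in our construction replaces the noise that fitting removed, so the residuals look like pure noise. The bound shows that the projection correction in Li's limit criterion is a barrier with sharp constant one. On a finite grid, leave-one-out cross-validation gives a powerful test once the captured energy exceeds $1+\epsilon$ times the criterion's null drift, plus a squared logarithm of the grid size. No residual-only procedure has this guarantee, over all problems, with $1-\epsilon$. We also give an omitted-variable example in which cross-validation picks the least powerful bandwidth on its grid with probability tending to one, as the sample size and then the dimension grow.
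\end{abstract}

\section{Introduction}

Consider a regression with $p$ known regressor functions $g=(g_1,\dots,g_p)^\top$,
\[
Y=g(X)^\top\theta_0+\varepsilon_0,\qquad H_0:\ \E(\varepsilon_0\mid X)=0\ \text{ a.s.}
\]
A kernel test rejects $H_0$ when a quadratic form in the fitted residuals is large, and its power depends on the kernel. Li (2025) lets the data choose. The model is fitted on a selection sample, the residuals are regressed on $X$ by kernel ridge regression (KRR), and the bandwidth and ridge $\eta=(\gamma,\lambda)$ are chosen by cross-validation (CV). The test is then computed on an independent testing sample. That paper derives the limit law of the selector, establishes size control, and lists the optimality of the selector as an open problem.

\paragraph{The selection problem.}
Under a local alternative $h$, the mean of Li's limit criterion is, up to a constant,
\[
V(\eta)+\Delta(\eta)-c\,E_h(\eta).
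\]
Here $c$ is the selection share, $E_h$ is the energy of $h$ captured by the KRR fit, and $V$ is the variance of that fit. The term $\Delta$ appears because estimating $\theta_0$ removes the noise in the directions of the score, which here is the span of the regressors. It penalizes every tuning that overlaps with the score, whether or not that tuning gives a powerful test. One might hope to avoid it with another criterion, or with a more flexible learner run on the same residuals. We show that in the worst case this is impossible.

\paragraph{Related work.}
That estimation removes part of the noise from a goodness-of-fit statistic is classical (Chernoff and Lehmann, 1954; Durbin, 1973). Orthogonalized kernel statistics account for it in the critical value (Escanciano, 2024, 2026). Feeding fitted residuals to a general-purpose regression method is also the idea behind residual prediction tests (Shah and B\"uhlmann, 2018; Jankov\'a et al., 2020). Preprocessing outside the folds is known to bias CV (Snoek et al., 2019; Moscovich and Rosset, 2022), and Li's $\Delta$ is such a bias. Those results concern a particular criterion and do not limit what other criteria can do.

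Existing lower bounds for specification testing apply to all tests. They give separation rates over regularity classes (Guerre and Lavergne, 2002; Sang et al., 2026), or show that any test has appreciable local power in few directions (Janssen, 2000; Escanciano, 2009). They therefore cannot distinguish selectors that use the score from selectors that do not. We know of no earlier bound that does. Our proof uses the standard method of averaging over a prior (Ingster and Suslina, 2003), with the null model drawn at random together with the alternative.

\paragraph{Contribution 1: a lower bound for all residual-only procedures.}
We allow any rule that maps the covariates and the selection residuals to a polynomial of degree at most two in the testing residuals. This covers CV with any number of folds, marginal likelihood, learned kernels and learned linear directions. The critical value is exact and does use the score. For each fixed $c$ and each $p\ge1$, the worst-case loss of such rules, in sample size and relative to the best Gaussian kernel on a finite grid, is unbounded (Theorem~\ref{th:lower} and Corollary~\ref{cor:gap}).

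\paragraph{Contribution 2: the barrier is sharp.}
On a finite grid, leave-one-out CV gives a powerful test whenever $cE_h\ge(1+\epsilon)(\Delta+V)$ at some grid point, up to an additive squared logarithm of the grid size (Theorem~\ref{th:cv}). For large $p$, no residual-only procedure has this guarantee with $1-\epsilon$, even when $V$ is negligible next to $\Delta$ (Corollary~\ref{cor:sharp}). In this worst-case sense CV is optimal in its class. A studentized selector that uses the score is not subject to the barrier (Theorem~\ref{th:score}).

\paragraph{Contribution 3: an ordinary example.}
The design in the lower bound is specially built. For CV the effect also appears in a linear regression on independent signs with one regressor omitted. As the sample size and then the dimension grow, CV selects the least powerful bandwidth on a grid with the range used in Li's simulations (Proposition~\ref{prop:cube}).

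\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Pb_X)$, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\TV$ for the largest difference between the probabilities that two laws give to an event. Limits are taken as the total sample size $N\to\infty$ unless stated otherwise.

\textbf{Section~\ref{sec:frame}} sets out the framework, \textbf{Section~\ref{sec:lower}} gives the lower bound, and \textbf{Section~\ref{sec:sharp}} gives the upper bounds. \textbf{Section~\ref{sec:cube}} treats the example and \textbf{Section~\ref{sec:concl}} concludes. Proofs are in Appendix~\ref{app}.

\section{Procedures and Their Local Limits}\label{sec:frame}

This section defines the class of procedures and records the limits of the kernel statistics and selection criteria.

\subsection{The Model and the Protocol}

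\begin{assumption}\label{ass}
For each $N$ the observations are i.i.d.\ with $X\sim\Pb_X$ on $\R^d$ and
\[
Y=g(X)^\top\theta_0+N^{-1/2}h(X)+v .
\]
(i) The error $v\sim\mathcal N(0,1)$ is independent of $X$. (ii) The functions $g_1,\dots,g_p$ are bounded and orthonormal in $L^2(\Pb_X)$, and $h\ne0$ is bounded and orthogonal to them. (iii) The data are split into a selection sample of size $m$ and a testing sample of size $n=N-m$, with $m/N\to c\in(0,1)$. The model is fitted by least squares separately on each.
\end{assumption}

Assumption~\ref{ass} is maintained throughout. We call $(\Pb_X,g,h)$ a \emph{testing problem}; it does not change with $N$. On either sample, $\hat\Pi$ denotes the projection off the regressors and $e=\hat\Pi\mathbf Y$ the residual vector.

\begin{definition}\label{def}
A \emph{residual-only procedure} is a sequence of measurable, possibly randomized, maps
\[
(\mathbf X^{\sel},e^{\sel},\mathbf X^{\tst})\longmapsto(A,\omega),
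\]
where $A$ is a symmetric $n\times n$ matrix and $\omega\in\R^n$. The maps may depend on $N$, $\Pb_X$, $p$, $c$, $\alpha$ and a tuning grid, but not on $g$ or $h$. With $T(y)=y^\top Ay+\omega^\top y$, the procedure rejects when $T(e^{\tst})$ exceeds the $(1-\alpha)$-quantile of $T(\hat\Pi\xi)$, where $\xi\sim\mathcal N(0,I_n)$ and $(A,\omega,\hat\Pi)$ is held fixed.
\end{definition}

Every such procedure has level $\alpha$ in finite samples. The score is withheld only from the choice of statistic. It still enters the residuals and the critical value.

\paragraph{The kernel statistics and two selectors.}
Let $k_\gamma(x,x')=\exp(-\gamma|x-x'|^2)$, and let $G_\gamma$ be the Gram matrix divided by the sample size. Put $\hat S_\eta=G_\gamma(G_\gamma+\lambda I)^{-1}$. The statistics of Li (2025), computed on the testing sample, are
\[
T^{(1)}(\eta)=e^\top G_\gamma(G_\gamma+\lambda I)^{-2}e,\qquad T^{(2)}(\eta)=e^\top\hat S_\eta e .
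\]
The \emph{CV selector} minimizes $\mathrm{CV}_m(\eta)=m^{-1}\sum_i\{e_i-\hat w^{(-i)}_\eta(X_i)\}^2$ on the selection sample. Here $\hat w^{(-i)}_\eta$ minimizes $\sum_{j\ne i}\{e_j-w(X_j)\}^2+(m-1)\lambda\|w\|_{\mathcal H_\gamma}^2$ over the reproducing kernel Hilbert space $\mathcal H_\gamma$. This selector is residual-only. The \emph{studentized selector} maximizes
\begin{equation}\label{eq:stud}
\mathrm{St}_m(\eta)=\frac{e^\top\hat S_\eta e-\tr(\hat\Pi\hat S_\eta)}{\|\hat\Pi\hat S_\eta\hat\Pi\|_{\HS}}
\end{equation}
on the selection sample. It uses $\hat\Pi$ and is not residual-only. Maximizing a standardized statistic is an established idea (Horowitz and Spokoiny, 2001; Gretton et al., 2012), and we use it as a benchmark.

\subsection{Population Quantities}

Let $L_\gamma$ be the integral operator of $k_\gamma$ on $L^2(\Pb_X)$, let $P$ be the projection onto the span of the regressors, and let $\Pi=I-P$. Define
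\[
S_\eta=L_\gamma(L_\gamma+\lambda I)^{-1},\qquad W_\eta=L_\gamma(L_\gamma+\lambda I)^{-2},\qquad B_\eta=2S_\eta-S_\eta^2 .
\]
Under Assumption~\ref{ass}, Li's captured energy, variance term and projection correction are
\[
E_h(\eta)=\langle h,B_\eta h\rangle,\qquad V(\eta)=\tr S_\eta^2,\qquad \Delta(\eta)=\tr(PB_\eta)\ge0 .
\]
Let $\xi$ now denote Gaussian white noise on $L^2(\Pb_X)$. Then $\Delta(\eta)=\E\langle P\xi,B_\eta P\xi\rangle$, so $\Delta$ is the expected captured energy of the noise that fitting removes. For a positive definite trace-class operator $F$ and $s\ge0$, set
\[
Q_s(F)=\big\|F^{1/2}(\Pi\xi+\sqrt s\,h)\big\|^2,\qquad r(F)=\frac{\langle h,Fh\rangle}{\|\Pi F\Pi\|_{\HS}} .
\]
The ratio $r(F)$ is the signal-to-noise ratio of the test with weights $F$. Power tends to one as it grows (Lemma~\ref{lem:dev}).

\begin{lemma}\label{lem:limit}
The following limits hold jointly over any finite grid.

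\textbf{(a)} $T^{(1)}(\eta)\xrightarrow{d}Q_{1-c}(W_\eta)$ and $T^{(2)}(\eta)\xrightarrow{d}Q_{1-c}(S_\eta)$. Their critical values converge in probability to the $(1-\alpha)$-quantiles of $Q_0(W_\eta)$ and $Q_0(S_\eta)$.

\textbf{(b)} $m\,\mathrm{CV}_m(\eta)-|e^{\sel}|^2\xrightarrow{d}\mathbb H(\eta):=2\tr S_\eta-Q_c(B_\eta)$, and $\E\,\mathbb H=V+\Delta-cE_h$.

\textbf{(c)} $\mathrm{St}_m(\eta)\xrightarrow{d}\mathrm{St}(\eta):=\{Q_c(S_\eta)-\tr(\Pi S_\eta)\}/\|\Pi S_\eta\Pi\|_{\HS}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:frame}.\end{proof}

Parts (a) and (b) are operator forms of limits in Li (2025). We include a short proof for the present setting.

\begin{remark}[Bootstrap critical values]
At each fixed $\eta$, the multiplier bootstrap critical value has the same probability limit as the exact one. This is Theorem 4 of Li (2025) under the null, and it extends to local alternatives by contiguity. The limit laws in (a) are continuous. Hence, for any selector on a fixed finite grid, the two calibrations give the same rejection probability up to $o(1)$.
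\end{remark}

\section{The Lower Bound}\label{sec:lower}

The construction has two parts. We first build a design on which different Gaussian bandwidths see different regions. We then hide both the regressors and the misspecification in one region.

\subsection{A Design with Separated Bandwidths}

\begin{lemma}\label{lem:design}
For all integers $K,p\ge1$ and every $\vartheta>0$ there are disjoint intervals $I_{kj}\subset\R$ $(k\le K,\ j\le p)$, a design $\Pb_X$ that is uniform on each of them with $\Pb_X(I_{kj})=\mu_k>0$ and $p\sum_k\mu_k=1$, and bandwidths $\gamma_1,\dots,\gamma_K$, such that
\[
\|L_{\gamma_k}-\mu_k\Psi_k\|_{\HS}\le\vartheta\mu_k\qquad(k\le K).
\]
Here $\Psi_k$ is the projection onto the span of $a_{kj}=\mu_k^{-1/2}\mathbf 1_{I_{kj}}$, $j\le p$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Concealed Alternatives}

Fix $\delta\in(0,1)$ and integers $K'\ge1$ and $D\ge3$. Cut each $I_{kj}$ into $K'$ equal subintervals. Let $\mathcal U_{kjq}$ be a $D$-dimensional subspace of $L^2(\Pb_X)$ consisting of bounded mean-zero functions supported on the $q$th subinterval.

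\paragraph{The prior.}
Draw $k\le K$ and $q\le K'$ uniformly. For $j\le p$ draw, all independently, $u_j$ uniformly from the unit sphere of $\mathcal U_{kjq}$, $\delta_j$ uniformly from $[\delta^2,\delta]$, and $\zeta_j\sim\mathcal N(0,1)$. Set
\begin{equation}\label{eq:prior}
g_j=\sqrt{1-\delta_j^2}\,a_{kj}+\delta_ju_j,\qquad
b_j=\delta_ja_{kj}-\sqrt{1-\delta_j^2}\,u_j,\qquad
h=\frac1{\sqrt c}\sum_{j=1}^p\zeta_j\frac{\sqrt{1-\delta_j^2}}{\delta_j}\,b_j .
\end{equation}
The $2p$ functions $g_j,b_j$ are orthonormal, so this almost surely defines a testing problem.

Fitting $g_j$ lowers the noise variance in the direction $a_{kj}$ from $1$ to $\delta_j^2$. On the selection sample, $h$ contributes $\zeta_j(1-\delta_j^2)^{1/2}$ in that direction, which restores the variance to $1$. A test that knows the score compares this coordinate with its null scale $\delta_j$ and finds it too large. A rule that sees only residuals cannot tell it from the coordinates of the other regions. The remaining traces of $g_j$ and $h$ lie along $u_j$ and are lost among $D$ directions.

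\begin{proposition}[Concealment]\label{prop:conceal}
Let $\nu_{kq}$ be the law of $(\mathbf X^{\sel},e^{\sel})$ averaged over the prior given $(k,q)$. Let $\nu_0$ be the law of $(\mathbf X^{\sel},\mathbf v^{\sel})$, the covariates with pure noise. Then
\[
\limsup_{N\to\infty}\TV(\nu_{kq},\nu_0)\le\epsilon_D:=pM_D/\delta^4,
\]
where $M_D$ is the maximum of the $\chi^2_{D-1}$ density, which tends to zero as $D\to\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{The Main Result}

\begin{theorem}[Lower bound]\label{th:lower}
Fix $\alpha,\epsilon,c\in(0,1)$ and $p\ge1$. There is an integer $K\le C(\epsilon,c)\,p^2$ such that, for every $\delta\in(0,1)$, some design and bandwidths as in Lemma~\ref{lem:design} have the following property. For every residual-only procedure there are a testing problem with this design and $p$ regressors, and an index $k\le K$, such that:

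\textbf{(i)} The procedure satisfies $\liminf_{N}\Pb(\text{reject})\le\alpha+\epsilon$.

\textbf{(ii)} For every $\eta=(\gamma_k,\lambda)$ with $\lambda\ge\mu_k$, in particular for every $\lambda\ge1$,
\[
\min\{r(S_\eta),r(W_\eta)\}\ge(1-\epsilon)\,\frac{1-\delta^2}{c\,\delta^2}\,\sqrt p .
\]

\textbf{(iii)} For the same $\eta$, with $w=\mu_k/(\mu_k+\lambda)$ and $\bar w=2w-w^2$,
\[
\min\{cE_h(\eta),\Delta(\eta)\}\ge(1-\epsilon)(1-\delta^2)\bar wp,\qquad
\Delta(\eta)\le(1+\epsilon)\bar wp,\qquad V(\eta)\le(1+\epsilon)w^2p .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The number of bandwidths does not depend on $\delta$, while the ratio in (ii) diverges as $\delta\downarrow0$. The failure is therefore not a price for searching a large grid.

\begin{corollary}[Unbounded loss]\label{cor:gap}
Fix $\alpha,\epsilon,c\in(0,1)$, $p\ge1$ and a nonempty finite set $\Lambda\subset[1,\infty)$. There are a design on $\R$ and a finite set $\Gamma$ of bandwidths such that every residual-only procedure has $\liminf_N\Pb(\text{reject})\le\alpha+\epsilon$ in some testing problem with this design and $p$ regressors. In that problem, each of the following tests has limit inferior of power at least $1-\epsilon$ when given only $\lfloor\epsilon N\rfloor$ observations: the tests $T^{(1)}$ and $T^{(2)}$ at one fixed point of $\Gamma\times\Lambda$, and the test $T^{(2)}$ tuned on $\Gamma\times\Lambda$ by the studentized selector.
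\end{corollary}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\begin{remark}[Scope]
The model is chosen after the procedure. The theorem thus concerns rules meant for general use, since a rule written for one known model can have its score built in. Rules that refit the model within folds also use the regressors and fall outside Definition~\ref{def}. For small $\delta$ most of $h$ lies along the $u_j$. For large $p$ this is not needed: at least a fraction $\delta^4$ of $\|h\|^2$ lies in the range of $\Psi_k$, and (ii) is of order $\sqrt p$ for every fixed $\delta<1$.
\end{remark}

\section{Sharpness of the Barrier}\label{sec:sharp}

Theorem~\ref{th:lower}(iii) says that captured energy of size $\Delta$ can be concealed. This section shows that CV finds anything larger, and that the score removes the barrier. Throughout, $\Upsilon_0$ is a grid with $J$ points, $\beta\in(0,1)$, and
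\[
\ell=1+\log\{2J/(\alpha\beta)\}.
\]

\subsection{Cross-Validation Reaches the Barrier}

\begin{theorem}[Power of the cross-validated test]\label{th:cv}
For $\epsilon,c\in(0,1)$ there is a constant $C=C(\epsilon,c)$ with the following property. In any testing problem, if some $\eta_0\in\Upsilon_0$ satisfies
\begin{equation}\label{eq:cvcond}
cE_h(\eta_0)\ge(1+\epsilon)\{\Delta(\eta_0)+V(\eta_0)\}+C\ell^2,
\end{equation}
then the test $T^{(2)}$ tuned by the CV selector has $\liminf_N\Pb(\text{reject})\ge1-2\beta$. The same holds for $T^{(1)}$, with $C$ depending also on the smallest ridge in $\Upsilon_0$.
\end{theorem}

\begin{corollary}[The constant one is sharp]\label{cor:sharp}
Fix $\alpha,\beta,\epsilon,c\in(0,1)$ and $C<\infty$. For all large $p$ there are a design and a finite grid $\Upsilon_0$ with the following property. Every residual-only procedure has $\liminf_N\Pb(\text{reject})\le\alpha+\epsilon$ in some testing problem with this design and $p$ regressors in which, for some $\eta_0\in\Upsilon_0$,
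\[
cE_h(\eta_0)\ge(1-\epsilon)\{\Delta(\eta_0)+V(\eta_0)\}+C\ell^2\qquad\text{and}\qquad V(\eta_0)\le\epsilon\Delta(\eta_0).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:sharp} for both results.\end{proof}

The proof of Theorem~\ref{th:cv} follows the pattern of oracle inequalities for unbiased risk estimates (Kneip, 1994). Corollary~\ref{cor:sharp} shows that the coefficient of $\Delta$ in \eqref{eq:cvcond} cannot be lowered. We do not claim that the terms $V$ and $\ell^2$ are necessary.

\subsection{The Score Removes the Barrier}

\begin{theorem}[Power of the studentized selector]\label{th:score}
In any testing problem with
\[
c(1-c)\max_{\eta\in\Upsilon_0}r(S_\eta)\ge108\,\ell,
\]
the test $T^{(2)}$ tuned by the studentized selector has $\liminf_N\Pb(\text{reject})\ge1-2\beta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

This condition involves neither $\Delta$ nor $p$. By Theorem~\ref{th:lower}(i)--(ii), no residual-only procedure has such a guarantee at a power above $\alpha$, even with $108\,\ell$ replaced by an arbitrary function of $(J,p,\alpha,\beta,c)$.

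\section{An Omitted-Variable Example}\label{sec:cube}

Let $X$ be uniform on $\{-1,1\}^d$. Take the regressors $1,x_1,\dots,x_{d-1}$, and let $h(x)=bx_d$ with $b\ne0$ fixed. Write $\gamma=t/(2d)$, and let $(t,\lambda)$ range over a fixed finite product grid in $(0,\infty)\times[1,\infty)$ whose largest values are $t^*\ge2$ and $\lambda^*$. The median of $|X-X'|^2$ is asymptotic to $2d$, so the range in Li's simulations corresponds to $t\in[0.02,2]$ and $\lambda\in[1,10]$.

\begin{proposition}\label{prop:cube}
Let $N\to\infty$ and then $d\to\infty$.

\textbf{(i)} The CV selector chooses $(t^*,\lambda^*)$ with probability tending to one.

\textbf{(ii)} The power of $T^{(1)}$ or $T^{(2)}$ at $(t,\lambda)$ converges to that of the level-$\alpha$ test that rejects for large values of
\[
(Z_1+\sqrt{1-c}\,b)^2+tZ_2,
\]
where $Z_1,Z_2$ are independent standard normal. This limit does not depend on $\lambda$, is strictly decreasing in $t$, and tends to $\alpha$ as $t\to\infty$.
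\end{proposition}
\begin{proof}See Appendix~\ref{app:cube}.\end{proof}

The selector thus ignores the signal and returns the least powerful bandwidth offered to it. The power of the tuned test is set by the upper end of the grid. If $b$ is large and $t^*$ is then taken larger still, that power is close to $\alpha$, while the test at $t=0.02$ has power close to one.

\section{Conclusion}\label{sec:concl}

The projection correction $\Delta$ measures how much misspecification can pass for the noise removed by estimation. In homoscedastic Gaussian linear models with a fixed selection share, this gives the optimality question of Li (2025) a two-part answer. Among residual-only procedures, leave-one-out CV attains the best worst-case coefficient of $\Delta$. Compared with a selector that uses the score, the whole class loses an unbounded factor in sample size, already with one parameter. We have not determined the worst-case loss of the class on a regular design such as the uniform one, or the form of the barrier under heteroscedasticity, where $\Delta$ can be negative.

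\paragraph{Practical guidance.}
The projection $\hat\Pi$ is already computed for the critical value, and our results favor using it in the selection step as well, for instance through \eqref{eq:stud}. When CV on residuals returns the largest bandwidth parameter and the largest ridge, this need not mean that the signal is weak. These conclusions are asymptotic, and we have not studied them by simulation.

\appendix
\section{Proofs of the Main Results}\label{app}

The proofs follow the order of the main text, except that Corollary~\ref{cor:gap} is proved after Theorem~\ref{th:score}. Besides textbook facts we use one external result, the degree-two Gaussian case of Theorem 8 of Carbery and Wright (2001). There is an absolute constant $C_0$ such that every nonzero polynomial $\mathcal Q$ of degree at most two in a standard Gaussian vector satisfies
\begin{equation}\label{eq:cw}
\Pb\{|\mathcal Q|\le t\,(\E\mathcal Q^2)^{1/2}\}\le C_0\sqrt t,\qquad t>0 .
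\end{equation}

\subsection{Proofs for Section~\ref{sec:frame}}\label{app:frame}

We begin with a deviation bound of the type given by Laurent and Massart (2000) and Birg\'e (2001). It is used in all the upper bounds.

\begin{lemma}\label{lem:dev}
Let $\sigma=\|\Pi F\Pi\|_{\HS}$ and $\kappa=s\langle h,Fh\rangle$, so that $\E Q_s(F)=\tr(\Pi F)+\kappa$. For $x\ge1$, $t\in(0,1]$ and either sign,
\[
\Pb\big\{\pm\big(Q_s(F)-\E Q_s(F)\big)>t\kappa+6x\sigma/t\big\}\le \exp(-x).
\]
If also $x\ge\log(1/\alpha)$ and $s\,r(F)\ge36x$, then $Q_s(F)$ exceeds the $(1-\alpha)$-quantile of $Q_0(F)$ with probability at least $1-\exp(-x)$.
\end{lemma}
\begin{proof}
Let $\phi_i$ be the eigenvalues of $\Pi F\Pi$ and $f_i$ the corresponding coordinates of $\sqrt s\,h$. For $|u|<1/(2\sigma)$, the cumulant generating function of the centered variable at $u$ is
\[
\sum_i\Big\{-u\phi_i-\tfrac12\log(1-2u\phi_i)+\frac{2u^2\phi_i^2f_i^2}{1-2u\phi_i}\Big\}\le\frac{u^2(\sigma^2+2\sigma\kappa)}{1-2|u|\sigma}.
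\]
By Chernoff's bound, each tail beyond $2\{x(\sigma^2+2\sigma\kappa)\}^{1/2}+2x\sigma$ has probability at most $\exp(-x)$. The first claim follows from $2(2x\sigma\kappa)^{1/2}\le t\kappa+2x\sigma/t$.

Taking $s=0$ and $t=1$ bounds the null quantile by $\tr(\Pi F)+6x\sigma$. Taking $t=1/2$ gives $Q_s(F)\ge\tr(\Pi F)+\kappa/2-12x\sigma$ with probability at least $1-\exp(-x)$. Since $Q_s(F)$ has no atoms, the second claim follows.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:limit}}

\noindent\textbf{Quadratic forms.}
Work on a sample of size $n'\in\{m,n\}$, with $n'/N\to s$. Let $\iota:\mathcal H_\gamma\to L^2(\Pb_X)$ be the inclusion, so that $L_\gamma=\iota\iota^*$. Define $M:\R^{n'}\to\mathcal H_\gamma$ by $My=n'^{-1/2}\sum_iy_ik_\gamma(X_i,\cdot)$, so that $M^*M=G_\gamma$. The law of large numbers in the trace class gives
\[
MM^*\to\iota^*\iota,\qquad M\hat\Pi M^*\to\iota^*\Pi\iota
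\]
in trace norm, in probability. We have $e=\hat\Pi\{\mathbf v+N^{-1/2}h(\mathbf X)\}$. The Hilbert-space central limit theorem, applied jointly to the $v_ik_\gamma(X_i,\cdot)$ and $v_ig(X_i)$, therefore gives $Me\xrightarrow{d}\iota^*(\Pi\xi+\sqrt s\,h)$ jointly over the grid.

Each spectral function in question has the form $f(t)=t\phi(t)$ with $\phi$ continuous on $[0,1]$. Hence $f(G_\gamma)=M^*\phi(MM^*)M$ and $f(L_\gamma)=\iota\phi(\iota^*\iota)\iota^*$, and $\phi(MM^*)\to\phi(\iota^*\iota)$ in operator norm. It follows that
\[
e^\top f(G_\gamma)e\xrightarrow{d}Q_s(f(L_\gamma)),
\]
and that the trace and Hilbert--Schmidt norm of $\hat\Pi f(G_\gamma)\hat\Pi$ converge to those of $\Pi f(L_\gamma)\Pi$. The last operator is nonzero, because $L_\gamma$ is positive definite and $\Pi h=h\ne0$. This proves (c) and the first half of (a).

Given the covariates, $M\hat\Pi$ applied to a standard normal vector is centered Gaussian with covariance $M\hat\Pi M^*$. Trace-norm convergence gives weak convergence of these conditional laws. The distribution function of $Q_0(f(L_\gamma))$ is continuous and strictly increasing on $(0,\infty)$, so the quantiles converge.

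\smallskip\noindent\textbf{The CV criterion.}
Let $\tilde S$ be $\hat S_\eta$ with $\lambda$ replaced by $(m-1)\lambda/m$. This does not change the limits above, and $\tr\tilde S\xrightarrow{p}\tr S_\eta$. The leave-one-out identity for ridge regression gives
\[
m\,\mathrm{CV}_m(\eta)=\sum_i\frac{(e-\tilde Se)_i^2}{(1-\tilde S_{ii})^2},\qquad 0\le\tilde S_{ii}\le\frac1{(m-1)\lambda}.
\]
We have $|\mathbf v|^2=O_p(m)$ and $|e-\tilde Se-\mathbf v|=O_p(1)$. Expanding the denominators yields
\[
m\,\mathrm{CV}_m(\eta)=|e-\tilde Se|^2+2\sum_i\tilde S_{ii}v_i^2+o_p(1)=|e|^2-e^\top(2\tilde S-\tilde S^2)e+2\tr\tilde S+o_p(1).
\]
This is (b). The mean is $2\tr S_\eta-\tr(\Pi B_\eta)-cE_h=V+\Delta-cE_h$.\qed

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsubsection{Proof of Lemma~\ref{lem:design}}

Take $\kappa,t\in(0,1/2)$. Let the $I_{kj}$ be at distance at least one from each other, with $I_{kj}$ of length $t^{2k}$. Let $\mu_k$ be proportional to $\kappa^k$, and let $\gamma_k=t^{2-4k}$. The operator $\mu_k\Psi_k$ has kernel $\sum_j\mathbf 1_{I_{kj}}(x)\mathbf 1_{I_{kj}}(x')$. Thus $\|L_{\gamma_k}-\mu_k\Psi_k\|_{\HS}^2$ is the mean squared difference of the two kernels at an independent pair $(X,X')$. There are four cases.
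\begin{itemize}
\item Pairs in different intervals contribute at most $\exp(-2/t^2)$.
\item Pairs in the same $I_{kj}$ contribute at most $(\gamma_kt^{4k})^2=t^4$.
\item Pairs in the same $I_{k'j}$ with $k'<k$ contribute at most $\{\pi/(2\gamma_k)\}^{1/2}/t^{2k-2}\le2t$.
\item Pairs in the same $I_{k'j}$ with $k'>k$ have total probability $p\sum_{k'>k}\mu_{k'}^2\le2p\kappa^2\mu_k^2$.
\end{itemize}
Choose $\kappa$ with $2p\kappa^2\le\vartheta^2/2$, and then choose $t$ small.\qed

\subsubsection{Proof of Proposition~\ref{prop:conceal}}

\noindent\textbf{One interval, population geometry.}
Identify the span of $a_{kj}$ and $\mathcal U_{kjq}$ with $\R^{D+1}$ through an orthonormal basis, and write $a=a_{kj}$. For a unit vector $g\ne\pm a$ define
\[
\varphi(g)=\frac{a^\top g}{1-(a^\top g)^2}\,\{a-(a^\top g)g\}.
\]
This map is continuous, $\varphi(g)\perp g$, and $\varphi(g_j)=\delta_j^{-1}(1-\delta_j^2)^{1/2}b_j$. With an independent $\xi\sim\mathcal N(0,I_{D+1})$, consider
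\begin{equation}\label{eq:z}
z=(I-g_jg_j^\top)\xi+\zeta_j\varphi(g_j).
\end{equation}
Fix $\delta_j$. Given $u_j$ we can write $z=sb_j+\xi^\circ$. Here $\xi^\circ$ is standard normal on $\{a,u_j\}^\perp$, and $s$ is an independent centered normal variable with variance $1+(1-\delta_j^2)/\delta_j^2=\delta_j^{-2}$. Hence $a^\top z=\delta_js$ is exactly $\mathcal N(0,1)$ and is independent of $u_j$.

Given $a^\top z$, the component of $z$ in $a^\perp$ is rotation invariant, and its squared norm is $(1-\delta_j^2)s^2+\chi^2_{D-1}$. The same description holds for a standard normal vector, with an independent $\chi_1^2$ in place of $(1-\delta_j^2)s^2$. Shifting a unimodal density with maximum $M_D$ by $t$ moves it by at most $M_D|t|$ in total variation. Therefore
\begin{equation}\label{eq:tv1}
\TV\big(\text{law of }z,\ \mathcal N(0,I_{D+1})\big)\le M_D\{(1-\delta_j^2)/\delta_j^2+1\}\le M_D/\delta^4 .
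\end{equation}
The final bound survives averaging over $\delta_j$.

\smallskip\noindent\textbf{Empirical geometry.}
Condition on $\mathbf X^{\sel}$. Let $\Phi_j$ be the $m\times(D+1)$ matrix of evaluations of the basis, and let $R_j=(\Phi_j^\top\Phi_j/m)^{1/2}$. Then $R_j\xrightarrow{p}I$. When the $R_j$ are invertible, the matrices $O_j=m^{-1/2}\Phi_jR_j^{-1}$ have orthonormal columns. Their ranges are mutually orthogonal because the intervals are disjoint. With $g_j'=R_jg_j/|R_jg_j|$,
\[
e^{\sel}=\sum_jO_jz_j+\Big(I-\sum_jO_jO_j^\top\Big)\mathbf v,\qquad
z_j=(I-g_j'g_j'^\top)\Big\{O_j^\top\mathbf v+\sqrt{\tfrac m{cN}}\,\zeta_jR_j\varphi(g_j)\Big\}.
\]
The $z_j$ and the last term of $e^{\sel}$ are independent. Pure noise has the same form with standard normal $z_j$.

Let $\tilde z_j=(I-g_j'g_j'^\top)O_j^\top\mathbf v+\zeta_j\varphi(g_j')$. Given $(g_j,\zeta_j)$, the vectors $z_j$ and $\tilde z_j$ are Gaussian with identity covariance on the same hyperplane. As $R_j\to I$ and $m/N\to c$, their means differ by $|\zeta_j|\,o(1)$, uniformly over the compact support of $g_j$. So their laws merge in total variation.

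The vector $\tilde z_j$ is \eqref{eq:z} with $g_j$ replaced by $g_j'$. The law of $g_j$ has a density on the unit sphere, because $\delta_j$ has a density and $u_j$ is uniform. The maps $g\mapsto Rg/|Rg|$ are diffeomorphisms of the sphere that tend to the identity in $C^1$ as $R\to I$. Approximating the density in $L^1$ by a continuous function shows that the law of $g_j'$ tends to that of $g_j$ in total variation.

Together with \eqref{eq:tv1}, this bounds the conditional distance of $e^{\sel}$ from pure noise by $pM_D/\delta^4+o_p(1)$. Integrating over $\mathbf X^{\sel}$ completes the proof.\qed

\subsubsection{Proof of Theorem~\ref{th:lower}}

Draw the testing problem from the prior \eqref{eq:prior}. Let $\mathcal G=\{p\le\sum_j\zeta_j^2\le2p\}$. Its probability is positive for each $p$ and tends to $1/2$, so it is at least some absolute constant $c_0>0$. The first three steps prove (i) for every design of Lemma~\ref{lem:design}. The last step chooses $\vartheta$.

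\smallskip\noindent\textbf{The statistic puts little weight on the true region.}
If $(A,\omega)=0$ the procedure does not reject, and we give every subspace weight zero. Otherwise rescale so that $\|A\|_{\HS}^2+|\omega|^2=1$. Define the weight of a subspace $\mathcal E\subset\R^n$ by
\[
\mathfrak m(\mathcal E)=\sum_i\{|Ao_i|^2+(\omega^\top o_i)^2\},
\]
where $(o_i)$ is any orthonormal basis of $\mathcal E$. Weights add over orthogonal subspaces, and $\mathfrak m(\R^n)\le1$.

Let $\mathcal E_k$ be the span of the vectors $a_{kj}(\mathbf X^{\tst})$, $j\le p$. Let $\mathcal F_{kq}$ be the space of vectors supported on the testing points that lie in the $q$th subintervals of $I_{k1},\dots,I_{kp}$. The $\mathcal E_k$ are mutually orthogonal, and so are the $\mathcal F_{kq}$. Hence $\sum_k\mathfrak m(\mathcal E_k)\le1$ and $\sum_{k,q}\mathfrak m(\mathcal F_{kq})\le1$.

Let $\rho_1^2=\mathfrak m(\mathcal E_k)$ and $\rho_2^2=\mathfrak m(\mathcal F_{kq})$ at the true $(k,q)$. For fixed $(k,q)$ these are $[0,1]$-valued functions of the inputs of the procedure and its randomization. By Proposition~\ref{prop:conceal}, their expectations under $\nu_{kq}$ exceed those under $\nu_0$ by at most $\epsilon_D+o(1)$. Since $\nu_0$ does not depend on $(k,q)$, averaging gives
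\begin{equation}\label{eq:rho}
\limsup_N\E\rho_1^2\le1/K+\epsilon_D,\qquad\limsup_N\E\rho_2^2\le1/K'+\epsilon_D .
\end{equation}

\smallskip\noindent\textbf{Little weight implies little power.}
Fix a problem in $\mathcal G$. On the testing sample, $e=\hat\Pi\mathbf v+y$ with $y=N^{-1/2}\hat\Pi h(\mathbf X^{\tst})$. The regression coefficients of $h$ on the $g_j$ tend to zero in probability. By \eqref{eq:prior}, $y=y_1+y_2$ with $y_1\in\mathcal E_k$ and $y_2\in\mathcal F_{kq}$, and with $\tau=(1-c)/c$,
\[
|y_1|^2\xrightarrow{p}\tau\sum_j\zeta_j^2(1-\delta_j^2),\qquad|y_2|^2\xrightarrow{p}\tau\sum_j\zeta_j^2(1-\delta_j^2)^2/\delta_j^2 .
\]
Put $\bar y_1^2=1+2\tau p$ and $\bar y_2^2=1+2\tau p/\delta^4$. Let $\hat g_j,\hat a_j,\hat u_j$ be the unit vectors along the evaluations of $g_j,a_{kj},u_j$. Each of these three families is orthonormal, and $\hat g_j=s_j\hat a_j+s_j'\hat u_j$ with $s_j^2+s_j'^2\xrightarrow{p}1$. So the event
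\[
\Omega_N=\Big\{|y_1|\le\bar y_1,\ |y_2|\le\bar y_2,\ \max_j(s_j^2+s_j'^2)\le2\Big\}
\]
has probability tending to one. Work on $\Omega_N$, conditionally on everything except the testing errors $\mathbf v$. Set
\[
\varrho=4\bar y_1^2\rho_1+6\bar y_2^2\rho_2 .
\]
We claim that the conditional rejection probability is at most $\alpha+C_1\varrho^{2/5}$, for an absolute constant $C_1\ge1$. We may assume that $(A,\omega)\ne0$ and $\varrho\le1$.

First, the null law of the statistic is not concentrated. By Cauchy--Schwarz, the span $\mathcal S$ of the $\hat g_j$ has $\mathfrak m(\mathcal S)\le2(\rho_1^2+\rho_2^2)\le1/4$. Also $\|\hat\Pi A\hat\Pi\|_{\HS}^2\ge\|A\|_{\HS}^2-2\|A(I-\hat\Pi)\|_{\HS}^2$. Therefore
\[
\operatorname{Var}T(\hat\Pi\mathbf v)=2\|\hat\Pi A\hat\Pi\|_{\HS}^2+|\hat\Pi\omega|^2\ge1-2\mathfrak m(\mathcal S)\ge1/2 .
\]

Second, the signal barely moves the statistic. We have
\[
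T(\hat\Pi\mathbf v+y)-T(\hat\Pi\mathbf v)=2\mathbf v^\top\hat\Pi Ay+y^\top Ay+\omega^\top y .
\]
Both $|Ay|$ and $|\omega^\top y|$ are at most $\rho_1\bar y_1+\rho_2\bar y_2$, and $|y^\top Ay|\le\rho_1\bar y_1^2+3\rho_2\bar y_2^2$. Since $1\le\bar y_1\le\bar y_2$, the difference has $L^2$ norm at most $\varrho$.

Let $\hat c$ be the critical value and $t>0$. Rejection requires $T(\hat\Pi\mathbf v)>\hat c$, or $|T(\hat\Pi\mathbf v)-\hat c|\le t$, or a difference larger than $t$. By \eqref{eq:cw} and Chebyshev's inequality, these events have total probability at most $\alpha+2C_0\sqrt t+\varrho^2/t^2$. Taking $t=\varrho^{4/5}$, or $t\downarrow0$ if $\varrho=0$, proves the claim.

\smallskip\noindent\textbf{Averaging.}
By the claim, dominated convergence for $\Omega_N^c$, Jensen's inequality and \eqref{eq:rho},
\[
\limsup_N\Pb(\text{reject}\mid\mathcal G)\le\alpha+C_1\bigg\{\frac{4\bar y_1^2(1/K+\epsilon_D)^{1/2}+6\bar y_2^2(1/K'+\epsilon_D)^{1/2}}{c_0}\bigg\}^{2/5}.
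\]
Let $K$ be the least integer with $4\bar y_1^2K^{-1/2}\le\frac12c_0(\epsilon/C_1)^{5/2}$. It does not depend on $\delta$ and is at most $C(\epsilon,c)p^2$. For large $K'$ and $D$ the right side is then at most $\alpha+\epsilon$. By Fatou's lemma, the prior mean over $\mathcal G$ of the limit inferior of the power is at most $\alpha+\epsilon$. So some fixed problem in $\mathcal G$ satisfies (i).

\smallskip\noindent\textbf{Items (ii) and (iii).}
These hold for every problem in $\mathcal G$ once $\vartheta$ is small. Let $\lambda\ge\mu_k$, and let $f$ be one of
\[
\frac t{t+\lambda},\qquad\frac t{(t+\lambda)^2},\qquad1-\frac{\lambda^2}{(t+\lambda)^2},
\]
so that $f(L_{\gamma_k})$ is $S_\eta$, $W_\eta$ or $B_\eta$. On $[0,\infty)$ these functions have Lipschitz constants at most $1/\lambda$, $1/\lambda^2$ and $2/\lambda$, and each constant is at most $4f(\mu_k)/\mu_k$. For compact self-adjoint operators, $\|f(L)-f(L')\|_{\HS}\le\operatorname{Lip}(f)\|L-L'\|_{\HS}$, as one sees by expanding in the two eigenbases. Since $f(0)=0$, Lemma~\ref{lem:design} gives
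\begin{equation}\label{eq:approx}
\|f(L_{\gamma_k})/f(\mu_k)-\Psi_k\|_{\HS}\le4\vartheta .
\end{equation}
From \eqref{eq:prior}, $\Pi a_{kj}=\delta_jb_j$, and so on $\mathcal G$
\begin{gather*}
c\langle h,\Psi_kh\rangle=\sum_j\zeta_j^2(1-\delta_j^2)\ge(1-\delta^2)p,\qquad
\|\Pi\Psi_k\Pi\|_{\HS}=\Big(\sum_j\delta_j^4\Big)^{1/2}\le\delta^2\sqrt p,\\
(1-\delta^2)p\le\tr(P\Psi_k)\le p,\qquad\|\Psi_k\|_{\HS}=\sqrt p .
\end{gather*}
Because $c\|h\|^2\le2p/\delta^4$ on $\mathcal G$, replacing $\Psi_k$ by the normalized operator in \eqref{eq:approx} changes these four quantities by at most $8p\vartheta/\delta^4$, $4\vartheta$, $4\sqrt p\,\vartheta$ and $4\vartheta$. Choosing $\vartheta$ small in terms of $(p,\delta,\epsilon)$ gives (ii) and (iii).\qed

\subsection{Proofs for Section~\ref{sec:sharp}}\label{app:sharp}

Call $\eta\in\Upsilon_0$ \emph{good} if $(1-c)r(S_\eta)\ge36\ell$. By Lemmas~\ref{lem:limit}(a) and~\ref{lem:dev}, the test $T^{(2)}$ at a good point has limiting power at least $1-\beta$. The two samples are independent. To prove Theorems~\ref{th:cv} and~\ref{th:score} it therefore suffices to show that, with probability at least $1-\beta$, the limit criterion strictly prefers one fixed grid point to every point that is not good. This event is open, so the portmanteau theorem transfers the bound to the selector.

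\subsubsection{Proof of Theorem~\ref{th:cv}}

Put $t=\epsilon/3$ and $\tau=(1-c)/c$. Since $0\le B_\eta\le2S_\eta$, we have $\|\Pi B_\eta\Pi\|_{\HS}\le2\sqrt{V(\eta)}$. By Lemma~\ref{lem:dev} and a union bound, with probability at least $1-\beta$,
\[
|\mathbb H-(V+\Delta-cE_h)|\le t\,cE_h+12\ell\sqrt V/t\qquad\text{on all of }\Upsilon_0 .
\]
If $\eta$ is not good, then $cE_h\le2c\langle h,S_\eta h\rangle\le72\ell\sqrt V/\tau$. Using $\Delta\ge0$,
\[
\mathbb H(\eta)\ge V-(144/\tau+12/t)\,\ell\sqrt V\ge-(72/\tau+6/t)^2\ell^2 .
\]
At $\eta_0$ use $12\ell\sqrt V/t\le tV+36\ell^2/t^3$, condition \eqref{eq:cvcond}, and $(1-t)(1+\epsilon)\ge1+t$:
\[
\mathbb H(\eta_0)\le(1+t)(V+\Delta)-(1-t)cE_h+36\ell^2/t^3\le\{36/t^3-(1-t)C\}\,\ell^2 .
\]
For $C=C(\epsilon,c)$ large, this is strictly below the preceding lower bound.

For $T^{(1)}$, note that $\lambda W_\eta=S_\eta(I-S_\eta)$ and $S_\eta\le(1+\lambda)^{-1}I$. Thus $\frac\lambda{1+\lambda}S_\eta\le\lambda W_\eta\le S_\eta$, and $r(W_\eta)\ge\frac\lambda{1+\lambda}r(S_\eta)$. The same argument applies after multiplying the threshold $36\ell$ by $1+1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest ridge in $\Upsilon_0$.\qed

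\subsubsection{Proof of Corollary~\ref{cor:sharp}}

Apply Theorem~\ref{th:lower} with $\epsilon'=\epsilon/8$ in place of $\epsilon$ and with $\delta^2=\epsilon'$. Let $\lambda_k=\mu_k(1-\epsilon')/\epsilon'$ and $\Upsilon_0=\{\gamma_1,\dots,\gamma_K\}\times\{\lambda_1,\dots,\lambda_K\}$. At $\eta_0=(\gamma_k,\lambda_k)$ we have $w=\epsilon'$, and item (iii) gives
\[
\min\{cE_h,\Delta\}\ge(1-\epsilon')^3\,2wp,\qquad\Delta+V\le(1+\epsilon')\,2wp,\qquad V\le(1+\epsilon')w^2p .
\]
Hence $V\le\epsilon\Delta$ and $cE_h-(1-\epsilon)(\Delta+V)\ge\epsilon wp$. Since $J\le K^2=O(p^4)$, we have $\ell=O(\log p)$. So $\epsilon wp\ge C\ell^2$ for large $p$.\qed

\subsubsection{Proofs of Theorem~\ref{th:score} and Corollary~\ref{cor:gap}}

Apply Lemma~\ref{lem:dev} with $t=1/2$. With probability at least $1-\beta$,
\[
|\mathrm{St}(\eta)-c\,r(S_\eta)|\le c\,r(S_\eta)/2+12\ell\qquad\text{on all of }\Upsilon_0 .
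\]
A point that is not good then has $\mathrm{St}(\eta)\le54\ell c/(1-c)+12\ell$. A maximizer of $r(S_\eta)$ has
\[
\mathrm{St}(\eta)\ge54\ell/(1-c)-12\ell=54\ell c/(1-c)+42\ell .
\]
This proves Theorem~\ref{th:score}.

For Corollary~\ref{cor:gap}, take $K$ from Theorem~\ref{th:lower}, $\Gamma=\{\gamma_1,\dots,\gamma_K\}$ and $\beta=\epsilon/2$. Then $\ell$ does not depend on $\delta$. Using $\lfloor\epsilon N\rfloor$ observations with the same selection share replaces $h$ by $\sqrt\epsilon\,h$ in Lemma~\ref{lem:limit}, and hence $r$ by $\epsilon r$. Choose $\delta$ so small that the bound in Theorem~\ref{th:lower}(ii) is at least $108\ell/\{\epsilon c(1-c)\}$. Lemma~\ref{lem:dev} then covers the tests at the fixed point, and Theorem~\ref{th:score} covers the studentized selector.\qed

\subsection{Proof for Section~\ref{sec:cube}}\label{app:cube}

On the cube, $k_\gamma(x,x')=\prod_i(1+\rho x_ix_i')/(1+\rho)$ with $\rho=\tanh(2\gamma)\sim t/d$. Each of the $\binom dj$ products of $j$ distinct coordinates is therefore an eigenfunction of $L_\gamma$, with eigenvalue $\nu_j=\rho^j(1+\rho)^{-d}$. In particular $P$ commutes with $L_\gamma$, and as $d\to\infty$,
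\[
\nu_0\to e^{-t},\qquad d\nu_1\to te^{-t},\qquad
\|\Pi L_\gamma\Pi\|_{\HS}^2=\frac{\rho^2+(1+\rho^2)^d-1-d\rho^2}{(1+\rho)^{2d}}=O(d^{-2}).
\]

\noindent\textbf{Item (i).}
We have $E_h=O(1/d)$ and $\|\Pi B_\eta\Pi\|_{\HS}=O(1/d)$. Also $V+\Delta=2\tr(PS_\eta)+\tr(\Pi S_\eta^2)$. By Lemma~\ref{lem:dev}, $\mathbb H\to2\psi$ in probability as $d\to\infty$, where
\[
\psi(t,\lambda)=\frac{e^{-t}}{e^{-t}+\lambda}+\frac{te^{-t}}\lambda .
\]
The function $\psi$ is strictly decreasing in $\lambda$, and strictly decreasing in $t$ on $[1,\infty)$. For $t\le1$ and $\lambda\ge1$,
\[
\lambda\psi(t,\lambda)\ge e^{-t}(1/2+t)\ge1/2>3e^{-2}\ge\lambda\psi(2,\lambda).
\]
So $(t^*,\lambda^*)$ is the unique minimizer of $\psi$ on the grid, and (i) follows from Lemma~\ref{lem:limit}(b).

\smallskip\noindent\textbf{Item (ii).}
Let $w_j$ be the eigenvalue of $S_\eta$, or of $W_\eta$, at degree $j$. Then $w_j/w_1=\rho^{j-1}\{1+o(1)\}$ uniformly in $j\ge1$. Divide the limit statistic of Lemma~\ref{lem:limit}(a) by $w_1$, and center the terms of degree at least two. Degree one contributes $U=(Z_1+\sqrt{1-c}\,b)^2$. Degree two contributes an independent centered chi-square term with variance $2\binom d2\rho^2\{1+o(1)\}\to t^2$, which is asymptotically normal. Higher degrees have total variance $O(1/d)$. The same holds with $b=0$, so the power converges as stated.

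The likelihood ratio of $U$ against the case $b=0$ is proportional to $\cosh(\sqrt{(1-c)U}\,b)$, which is strictly increasing in $U$. The likelihood ratio of $U+tZ_2$ at $y$ is the null conditional mean of this ratio given $U+tZ_2=y$. These conditional laws form an exponential family in $U$ with natural parameter $y/t^2$, so the conditional mean is strictly increasing in $y$. By the Neyman--Pearson lemma, the threshold test is the unique most powerful level-$\alpha$ test based on $U+tZ_2$.

For $t'>t$, the variable $U+t'Z_2$ is obtained in law by adding independent noise to $U+tZ_2$. Its threshold test is therefore a different, randomized, level-$\alpha$ test based on $U+tZ_2$, and has strictly smaller power. Finally $(U+tZ_2)/t\to Z_2$ under both hypotheses as $t\to\infty$, so the power tends to $\alpha$.\qed

\end{document}
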